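\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

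\title{Exact cospectrality probabilities at unbounded level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 15B36, 11E12, 11N35}
\keywords{Cospectral, rational orthogonal matrix, algebraic number field, random integral matrix, geometric sieve}

\begin{document}
\begin{abstract}
Fix a number field $K$ and a dimension $n\geq 2$, and consider a symmetric random matrix whose entries are asymptotically uniform in a growing region of the ring of integers.
Van Werde computed the probability that one given orthogonal matrix over $K$ conjugates it to an integral matrix.
We determine the limiting law of the set of all such orthogonal matrices, with no bound on their denominators.
The probability that a nontrivial one exists converges to a limit below one, and an Euler product gives this limit whenever the sum of $n$ squares has class number one.

Over the rationals, we evaluate the limit in dimensions two and three, and we prove that it equals $\binom{n}{4}2^{-n}+O(n^9 3^{-n})$ as $n$ grows.
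Large denominators are controlled by means of Hecke's theorem that the class of the different is a square.
\end{abstract}
\maketitle

\section{Introduction}
Two real symmetric matrices have the same eigenvalues exactly when an orthogonal matrix conjugates one into the other.
For large matrices with discrete entries this should rarely happen in a nontrivial way, according to conjectures of Haemers for graphs \cite{haemers} and of Vu for sign matrices \cite{vu}.
The question becomes arithmetic if the orthogonal matrix is required to have entries in a given number field.

In that setting, Van Werde \cite{vw} found an exact formula for the probability that $Q^\T XQ$ is integral when $Q$ is a fixed orthogonal matrix and $X$ is a symmetric random integral matrix.
The formula assumes that $X$ is uniform modulo the square of the denominator of $Q$.
To decide whether $X$ has a cospectral mate, however, one has to consider all $Q$ together, including those with a denominator far larger than the entries of $X$.
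Their influence was left as an open problem in \cite{vw}.

Here we pass from one orthogonal matrix to all of them.
Theorem \ref{thm:main} gives the limiting law of the entire set of $Q$ that preserve integrality as the range of the entries grows, over every number field and in every fixed dimension.
The formula of \cite{vw} describes the one-point marginals of this law.
Over the rationals, we deduce the exact limiting probability of cospectrality for $n=2,3$, where \cite{vw} gave upper bounds at bounded denominator, and the sharp rate at which the limiting probability decays with $n$.

\subsubsection*{Outline}
Section \ref{sec:exact} contains the main result, Section \ref{sec:rational} its consequences over $\Q$, and Section \ref{sec:related} a comparison with the literature.
Sections \ref{sec:proof} and \ref{sec:applications} contain the proofs.

\subsection{Exact formula}\label{sec:exact}
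Let $K$ be a number field of degree $d$ with ring of integers $\cO$.
We write $\cN$ for the absolute norm and $K_\fp$, $\cO_\fp$, $v_\fp$ for the completions and the valuation at a prime $\fp$.
For a ring $R$, let $\bbO_n(R)$ be the group of $Q\in R^{n\times n}$ with $Q^\T Q=I$.
The \emph{level} of $Q\in\bbO_n(K)$ is the least integer $\ell\geq1$ with $\ell Q\in\cO^{n\times n}$.
Neither the level nor the integrality of $Q^\T XQ$ changes within a coset $[Q]=Q\,\bbO_n(\cO)$.

\begin{definition}
For a symmetric $X\in\cO^{n\times n}$, let
\[
 \cQ(X)=\bigl\{[Q]: Q\in\bbO_n(K),\ Q^\T XQ\in\cO^{n\times n}\bigr\}.
\]
Let $\widehat X=(X_\fp)_\fp$ consist of independent Haar-distributed symmetric matrices $X_\fp\in\cO_\fp^{n\times n}$.
We define $\cQ(\widehat X)$ in the same way, requiring $Q^\T X_\fp Q\in\cO_\fp^{n\times n}$ for every $\fp$.
\end{definition}

In this notation, \cite[Theorem 1.3]{vw} states that
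\begin{equation}\label{eq:vw}
 \bbP\bigl([Q]\in\cQ(\widehat X)\bigr)=\prod_{i=1}^{\lfloor n/2\rfloor}\prod_{j=i}^{n-i}\frac{\cN(\mathfrak d_i\mathfrak d_j)}{\cN(\ell^2\cO)},
\end{equation}
where $\ell$ is the level of $Q$ and $\mathfrak d_1\supseteq\dots\supseteq\mathfrak d_n$ are the Smith ideals of $\ell Q$.

For an algebraic number $a$, let $\|a\|$ be the largest absolute value of its conjugates.
Let $\cB_k$ be the set of symmetric matrices in $\cO^{n\times n}$ all of whose entries satisfy $\|\cdot\|\leq k$.

\begin{definition}\label{def:uniform}
Symmetric random matrices $X_k\in\cO^{n\times n}$ are \emph{asymptotically uniform} if
\begin{enumerate}
\item there is a constant $C$ such that $X_k\in\cB_{Ck}$ and $\bbP(X_k=A)\leq C/\#\cB_k$ for all $k$ and $A$;
\item for every integer $\ell\geq1$, the law of $X_k\bmod\ell$ tends to the uniform law on symmetric matrices over $\cO/\ell\cO$ as $k\to\infty$.
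\end{enumerate}
\end{definition}

Examples are the uniform law on $\cB_k$ and, for $K=\Q$, independent upper-triangular entries that are uniform on $\{1,\dots,k\}$.
Define the local probabilities
\[
 \rho_n(\fp)=\bbP\bigl(Q^\T X_\fp Q\notin\cO_\fp^{n\times n}\text{ for all }Q\in\bbO_n(K_\fp)\setminus\bbO_n(\cO_\fp)\bigr).
\]
The sum of $n$ squares has \emph{class number one} over $K$ if every $\cO$-lattice in $K^n$ whose completions all have orthonormal bases has an orthonormal basis itself.

\begin{theorem}\label{thm:main}
Fix a number field $K$ and $n\geq2$, and let $X_k$ be asymptotically uniform.
Then $\cQ(\widehat X)$ is almost surely finite, and the law of $\cQ(X_k)$ converges to that of $\cQ(\widehat X)$ in total variation as $k\to\infty$.
In particular, the limit
\[
 \pi_n(K)=\lim_{k\to\infty}\bbP\bigl(\exists Q\in\bbO_n(K)\setminus\bbO_n(\cO): Q^\T X_kQ\in\cO^{n\times n}\bigr)
\]
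exists and depends only on $K$ and $n$.
It satisfies
\begin{equation}\label{eq:euler}
 \pi_n(K)\leq 1-\prod_\fp\rho_n(\fp)<1.
\end{equation}
The first inequality is an equality if the sum of $n$ squares has class number one over $K$.
\end{theorem}

\begin{remark}
The class number is one for $K=\Q$ and $n\leq8$ \cite[\S106]{omeara}.
It is also one for $K=\Q(\sqrt{-1})$ and every $n\geq3$, by the theory of spinor genera \cite[\S\S102, 104]{omeara}, because $\cO$ is then a principal ideal domain and $\cO^n$ splits off a hyperbolic plane.
\end{remark}

\subsection{Application to rational cospectrality}\label{sec:rational}
Take $K=\Q$ and abbreviate $\pi_n=\pi_n(\Q)$.
The group $\bbO_n(\Z)$ consists of the signed permutations.
Theorem \ref{thm:main} shows that the two limits in \cite[Corollary 1.8]{vw} can be exchanged in every dimension, which answers the question raised after that corollary.

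\begin{corollary}\label{cor:exchange}
Fix $n\geq2$ and let $X_k$ be symmetric with independent upper-triangular entries that are uniform on $\{1,\dots,k\}$.
Let $P_{k,M}$ be the probability that $Q^\T X_kQ\in\Z^{n\times n}$ for some $Q\in\bbO_n(\Q)$ with level in $[2,M]$.
Then
\[
 \lim_{k\to\infty}\lim_{M\to\infty}P_{k,M}=\lim_{M\to\infty}\lim_{k\to\infty}P_{k,M}=\pi_n<1.
\]
\end{corollary}

Indeed, both sides equal $\bbP(\#\cQ(\widehat X)>1)$.
The inequality on its own is \cite[Conjecture 1.9]{vw}.
Knowing the limiting law allows us to go further and compute $\pi_n$.

\begin{theorem}\label{thm:small}
With products over prime numbers,
\begin{align*}
 \pi_2&=1-\prod_{p\equiv1\bmod4}\Bigl(1-\frac1{p^2}\Bigr)^2\approx0.104,\\
 \pi_3&=1-\prod_{p\text{ odd}}\Bigl(1-\frac{p+1}{p^3}+\frac{\binom{p+1}{2}}{p^6}-\frac{\binom{p+1}{3}}{p^8}+\frac{\binom{p+1}{4}}{p^9}-\frac{\binom{p}{4}}{p^{10}}\Bigr)\approx0.225.
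\end{align*}
\end{theorem}

The upper bounds at bounded level in \cite{vw} were $0.113\ldots$ and $0.295\ldots$, respectively.
In high dimension the class number exceeds one, but the first-order behavior of $\pi_n$ can still be found.

\begin{theorem}\label{thm:large}
As $n\to\infty$,
\[
 \pi_n=\binom n4 2^{-n}+O\bigl(n^9\,3^{-n}\bigr).
\]
\end{theorem}

This is an analogue of Haemers' conjecture, with sharp rate, for rational cospectrality of integer matrices when $k\to\infty$ is taken before $n\to\infty$.
The main term comes from the matrices that underlie Godsil--McKay switching \cite{gm} on four vertices.
We make no claim about matrices with bounded entries, nor about real orthogonal matrices outside the fixed field.

\subsection{Related work}\label{sec:related}
Wang and Yu \cite{wy} proved that an integer symmetric matrix with odd square-free discriminant has no nontrivial rational conjugates.
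Van Werde \cite{vw2} extended this to Dedekind domains and constrained the possible $Q$ through isotropic Krylov spaces, which also appear in Lemma \ref{lem:krylov} below.
The experiments in \cite[Section 6]{vw2} suggest that the probability of rational cospectrality peaks near $n=7$ and then tends to zero.
Theorem \ref{thm:large} proves this decay for the limit $\pi_n$.
Lvov and Van Werde \cite{lvw} used profinite ensembles to conjecture how often the sufficient conditions hold for large $0/1$ matrices.
Such conditions can only bound the probability of cospectrality from above.

For random graphs, Wang and Zhao \cite{wz} excluded mates of fixed level and Zhao \cite{zhao} those with small denominators.
Xiang \cite{xiang} proved that almost all graphs are determined by their generalized spectrum.
That result covers all levels, but only those $Q$ that fix the all-ones vector.
This constraint allows a large prime $p$ to be excluded by a condition modulo $p$.
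Without it one faces a condition modulo $p^2$, as in the problem of square-free values of polynomials.

Our strategy for large primes is to trade a condition modulo $\fp^2$ for a condition modulo $\fp$ on another object, and then to apply Ekedahl's sieve \cite{ekedahl}.
This strategy is due to Bhargava \cite{bhargava} and to Bhargava, Shankar, and Wang \cite{bsw}, who used it for discriminants of polynomials.
Their estimate does not transfer directly to matrices, since a sparse set of polynomials might account for many matrices.
Our way of making the trade, through Hecke's theorem, keeps track of this multiplicity.
The description of symmetric matrices by trace forms is classical \cite{bender}.
The notion of a distinguished class, and the principle that the other classes are rare in the cusp, come from Bhargava and Gross \cite{bg} and Shankar and Wang \cite{sw}; we prove the version that we need.
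The lattices in Section \ref{sec:applications} are neighbors in the sense of Kneser \cite{kneser}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Almost all of the work goes into the following tightness statement.

\begin{proposition}\label{prop:tight}
Fix $K$, $n\geq2$ and $\eta>0$.
There is an integer $\ell\geq1$ such that, for all large $k$ and all but a fraction $\eta$ of the $X\in\cB_k$, every element of $\cQ(X)$ has level dividing $\ell$.
\end{proposition}

Put $N=n(n+1)/2$, so that $\#\cB_k\asymp k^{dN}$.
Let $f_X$ be the characteristic polynomial of $X$ and $\Delta(X)$ its discriminant.
A nonzero element of an ideal $\mathfrak b\subseteq\cO$ has $\|\cdot\|\geq\cN(\mathfrak b)^{1/d}$.
Hence, for every $c\in\cO$ and $T>0$,
\begin{equation}\label{eq:packing}
 \#\{a\in\cO:\|a\|\leq T,\ a\equiv c\bmod\mathfrak b\}\ll1+T^d/\cN(\mathfrak b).
\end{equation}

We first translate the problem to lattices.
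Write $L^\#$ for the dual of a lattice $L$ with respect to a given bilinear form.
The coset $[Q]$ is determined by the self-dual lattice $L=Q\cO^n$, and $[Q]\in\cQ(X)$ if and only if $XL\subseteq L$.
Suppose that $f=f_X$ is separable, put $E=K[t]/(f)$, and let $\theta$ be the class of $t$.
Then $K^n$ can be identified with $E$ so that $X$ acts as $\theta$.
As $X$ is symmetric, the standard bilinear form becomes
\begin{equation}\label{eq:trace}
 \langle x,y\rangle_\alpha=\Tr_{E/K}(\alpha xy)
\end{equation}
for some $\alpha\in E^\times$.
Changing the identification multiplies $\alpha$ by an arbitrary square.
The same holds over $K_\fp$.

For a monic separable $f\in\cO_\fp[t]$ of degree $n$, let $e_\fp(f)$ be the length of the $\cO_\fp$-module $\widetilde R/R$, where $R=\cO_\fp[\theta]$ and $\widetilde R$ is the maximal order of $E_\fp=K_\fp[t]/(f)$.
Comparing discriminants gives
\begin{equation}\label{eq:index}
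 2e_\fp(f)\leq v_\fp(\operatorname{disc}f).
\end{equation}

\begin{lemma}\label{lem:local}
With this notation, let $e=e_\fp(f)$, let $\fD$ be the different of $\widetilde R$ over $\cO_\fp$, and fix $\alpha\in E_\fp^\times$.
Let $\mathcal L$ be the set of $\theta$-stable lattices in $E_\fp$ that are self-dual for \eqref{eq:trace}.
\begin{enumerate}
\item All $L_1,L_2\in\mathcal L$ satisfy $\fp^{2e}L_1\subseteq L_2$.
\item If $e=0$ and $\mathcal L\neq\emptyset$, then $\alpha\fD$ is the square of a fractional ideal.
\item If $\fp\nmid2$, then at most $2^n$ elements of $\mathcal L$ are cyclic $R$-modules.
\end{enumerate}
\end{lemma}
\begin{proof}
The fractional ideal $M_i=\widetilde RL_i$ satisfies $\fp^eM_i\subseteq L_i\subseteq M_i$.
Taking duals gives $M_i^\#\subseteq L_i\subseteq\fp^{-e}M_i^\#$, and so $\fp^{2e}M_i\subseteq M_i^\#\subseteq M_i$.
Since $M_i^\#=(\alpha\fD M_i)^{-1}$, this says that
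\[
 \fp^{2e}M_i^2\subseteq(\alpha\fD)^{-1}\subseteq M_i^2 .
\]
This proves (2).
It also gives $\fp^eM_1\subseteq M_2$, whence $\fp^{2e}L_1\subseteq\fp^eM_2\subseteq L_2$, which is (1).

If $L_i=\beta_iR$ is self-dual, then $\beta_i^2R=R^\#$.
Thus $(\beta_1/\beta_2)^2\in R^\times$ and $\beta_1/\beta_2\in\widetilde R^\times$.
Given $L_2$, the lattice $L_1$ is therefore determined by a $2$-torsion element of the finite group $\widetilde R^\times/R^\times$.
There are at most $\#(\widetilde R^\times/\widetilde R^{\times2})\leq2^n$ of these.
\end{proof}

Next we collect what is needed about the polynomial $\Delta$.

\begin{lemma}\label{lem:disc}
The polynomial $\Delta$ is irreducible over $\C$ if $n\geq3$.
For every fixed $n\geq2$,
\begin{equation}\label{eq:localdensity}
 \bbP\bigl(v_\fp(\Delta(X_\fp))\geq2\bigr)\ll\cN(\fp)^{-2},
\end{equation}
and every finite field admits a symmetric $n\times n$ matrix with irreducible characteristic polynomial.
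\end{lemma}
\begin{proof}
For $n\geq3$ the group $\mathrm{SO}_n(\C)$ is connected and has no nontrivial characters, so conjugation fixes each irreducible factor of the homogeneous polynomial $\Delta$.
The restriction of such a factor to diagonal matrices is then a nonconstant symmetric divisor of $\prod_{i<j}(x_i-x_j)^2$.
Any such divisor has the full degree $n(n-1)$, so $\Delta$ is irreducible.
For $n=2$ we have $\Delta=(x_{11}-x_{22})^2+4x_{12}^2$, which is square-free.

In either case the singular locus of $\{\Delta=0\}$ has codimension at least two in the space of symmetric matrices.
With $q=\cN(\fp)$, there are thus $O(q^{N-2})$ singular zeros and $O(q^{N-1})$ nonsingular zeros modulo $\fp$.
A fraction $1/q$ of the lifts of a nonsingular zero are zeros modulo $\fp^2$.
This proves \eqref{eq:localdensity}.

Finally, multiplication by a generator of $\F_{q^n}$ over $\F_q$ is self-adjoint for each form $\Tr(\alpha xy)$ with $\alpha\neq0$, so it suffices that one of these forms has an orthonormal basis.
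For odd $q$, surjectivity of the norm lets us make the determinant a square, which is enough.
For even $q$, the form is nondegenerate and not alternating, which is again enough.
\end{proof}

Call a matrix over a field \emph{degenerate} if its minimal polynomial has degree less than $n$, or if it has no simple eigenvalue in the algebraic closure.

\begin{lemma}\label{lem:sieve}
Let $n\geq3$ and fix a symmetric $A\in\cO^{n\times n}$ with $\det A\neq0$.
Let $s(k,M)$ be the fraction of $B\in\cB_k$ such that $A^{-1}B$ is degenerate modulo some $\fp\nmid\det A$ with $\cN(\fp)>M$.
Then $\lim_{M\to\infty}\limsup_{k\to\infty}s(k,M)=0$.
\end{lemma}
\begin{proof}
Ekedahl's sieve \cite{ekedahl}, in the form of \cite[Lemma 5.1]{poonen}, concerns two coprime integer polynomials.
It states that the integer points at which both values are divisible by a common prime $p>M$ have upper density tending to zero as $M\to\infty$.
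The same follows for coprime polynomials over $\cO$ and primes $\fp$.
Indeed, expand the variables in an integral basis and take norms to $\Q$.
After a linear change of variables over $\C$, each norm is the product of the $d$ conjugate polynomials in disjoint sets of variables, so the two norms are coprime.

Put $Y=A^{-1}B$.
Since $A$ is congruent to $I$ over $\C$, Lemma \ref{lem:disc} shows that $\Delta(Y)$ is an irreducible polynomial in $B$ of degree $n(n-1)$.
Let $P_1$ be a maximal minor, not identically zero, of the $n\times n^2$ matrix with rows $I,Y,\dots,Y^{n-1}$.
Let $P_2=\det(\Tr Y^{i+j})_{0\leq i,j\leq n-2}$, which is nonzero when $Y$ has distinct real eigenvalues.
Both have smaller degree than $\Delta(Y)$ and are hence coprime to it.

If the minimal polynomial modulo $\fp$ has degree less than $n$, then $\Delta(Y)$ and $P_1$ vanish modulo $\fp$.
If there is no simple eigenvalue, then there are at most $n/2<n-1$ distinct eigenvalues, so $\Delta(Y)$ and $P_2$ vanish.
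Clear denominators and apply the sieve to both pairs.
\end{proof}

\emph{Assume that $n\geq3$ until the proof of Proposition \ref{prop:tight}.}
Let $S$ be a finite set of primes that contains those above $2$ and generates the class group of $K$.
Given $S$, an integer $J\geq1$ and $\delta>0$, call $X\in\cB_k$ \emph{good} if the following hold:
\begin{itemize}
\item[(G1)] $f_X$ is irreducible over $K$;
\item[(G2)] $X$ is not degenerate modulo any $\fp\notin S$;
\item[(G3)] $v_\fp(\Delta(X))\leq J$ for $\fp\in S$, and $v_\fp(\Delta(X))\leq1$ for $\fp\notin S$ with $\cN(\fp)\leq k^{d/2}$;
\item[(G4)] $|\sigma(\Delta(X))|\geq\delta k^{n(n-1)}$ for every embedding $\sigma:K\to\C$.
\end{itemize}

\begin{lemma}\label{lem:good}
One can choose $S,J,\delta$ so that, for all large $k$, at most a fraction $\eta/2$ of $\cB_k$ is not good.
\end{lemma}
\begin{proof}
By the last part of Lemma \ref{lem:disc}, the generic symmetric matrix has irreducible characteristic polynomial.
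Hilbert's irreducibility theorem in the form of \cite{cohen} then says that (G1) fails on a set of density zero.
Lemma \ref{lem:sieve} handles (G2) if $S$ is large.
By \eqref{eq:packing} and \eqref{eq:localdensity}, the second part of (G3) fails for a fraction $O(\sum_{\fp\notin S}\cN(\fp)^{-2})$, which is also small if $S$ is large.
Having fixed $S$, we can take $J$ large and $\delta$ small, because the zero set of $\Delta$ has measure zero over every completion of $K$.
\end{proof}

Fix such $S,J,\delta$.
Implied constants may now depend on these and on $K,n$.
Let $\cF_k$ be the set of characteristic polynomials $f$ of good matrices such that $e_\fp(f)>0$ for some $\fp\notin S$.
By \eqref{eq:index} and (G3), such a prime has $\cN(\fp)>k^{d/2}$.
Our aim is to show that only $o(k^{dN})$ good matrices have $f_X\in\cF_k$.

For $f\in\cF_k$, let $\fD$ be the different of the field $E=K[t]/(f)$ over $K$, and define
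\begin{align*}
 G_f&=\{\alpha\in E^\times/E^{\times2}:\alpha\text{ has even valuation at all primes not above }S\},\\
 H_f&=\{\alpha\in E^\times/E^{\times2}:\alpha\fD\text{ has even valuation at all primes not above }S\}.
\end{align*}
The group $G_f$ is finite.
Call a class $\alpha$ \emph{distinguished} if $\alpha f'(\theta)\in K^\times E^{\times2}$, and let $H_f'\subseteq H_f$ consist of the classes that are not distinguished.
Fix a representative of every square class, and put $|x|_\alpha=\|\alpha x^2\|^{1/2}$ for $x\in E$.
This defines a norm on $E\otimes_\Q\mathbb R$, and for $c,x,y\in E$,
\begin{equation}\label{eq:norm}
 |cx|_\alpha\leq\|c\|\,|x|_\alpha,\qquad
 \|\langle x,y\rangle_\alpha\|\leq n|x|_\alpha|y|_\alpha,\qquad
 \|\theta\|\leq nk.
\end{equation}

\begin{lemma}\label{lem:fiber}
For $f\in\cF_k$, the number of good $X$ with $f_X=f$ is $O(\#G_f)$.
\end{lemma}
\begin{proof}
Each such $X$ yields one of the representatives $\alpha$, a $\theta$-stable self-dual lattice $L\subseteq E$, and an orthonormal basis $x_1,\dots,x_n$ of $L$.
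These data determine $X$ through $X_{ij}=\langle x_i,\theta x_j\rangle_\alpha$.
We count them in turn.

Since $0<\cN(\Delta(X))\ll k^{dn(n-1)}$, only $O(1)$ primes $\fp\notin S$ have $e_\fp(f)>0$.
By Lemma \ref{lem:local}(2), $\alpha$ therefore lies in one of $O(1)$ cosets of $G_f$.

Given $\alpha$, the lattice $L$ is determined by its completions.
Lemma \ref{lem:local}(1) leaves one choice for $L_\fp$ if $e_\fp(f)=0$, and $O(1)$ choices if $\fp\in S$.
At each of the $O(1)$ other primes, (G2) and Nakayama's lemma show that $L_\fp$ is cyclic, which leaves at most $2^n$ choices.
Thus there are $O(1)$ choices for $L$.

Let $f_i$ be the characteristic polynomial of $X$ with row and column $i$ removed.
By Cramer's rule, $f_i(t)/f(t)=\Tr_{E/K}(\alpha x_i^2/(t-\theta))$.
Comparing residues gives $\alpha x_i^2=f_i(\theta)/f'(\theta)$.
All conjugates of $f_i(\theta)$ and $f'(\theta)$ are $O(k^{n-1})$.
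The product of the $n$ conjugates of $f'(\theta)$ above $\sigma$ is $\pm\sigma(\Delta(X))$, so by (G4) each has absolute value $\gg k^{n-1}$.
Hence $|x_i|_\alpha\ll1$.
If $x_1',\dots,x_n'$ is another basis of $L$ arising from a good matrix, then its coordinates $\langle x_i',x_j\rangle_\alpha\in\cO$ satisfy $\|\cdot\|\ll1$ by \eqref{eq:norm}.
So there are $O(1)$ choices for the basis.
\end{proof}

The next lemma is the key step.
It replaces the matrices to be counted by a comparable number of lattices that are modules over the full ring of integers $\cO_E$.
On these, $\theta$ is degenerate modulo every prime with $e_\fp(f)>0$.

\begin{lemma}\label{lem:hecke}
For $f\in\cF_k$ we have $\#G_f\leq2\,\#H_f'$.
\end{lemma}
\begin{proof}
Hecke's theorem \cite[Theorem 176]{hecke} states that the class of the absolute different of a number field is a square in its ideal class group.
Applying it to $E$ and $K$ and using transitivity of the different shows that the class of $\fD$ is a square.
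Hence $H_f$ is nonempty, and so it is a coset of $G_f$.

Let $G_0\subseteq G_f$ be the subgroup of classes represented by some $c\in K^\times$.
Any two distinguished classes in $H_f$ differ by an element of $G_0$, so it suffices to prove that $G_0\neq G_f$.
By (G2) and Hensel's lemma, every $\fp\notin S$ has an unramified prime of $E$ above it.
Thus $v_\fp(c)$ is even for all $\fp\notin S$.
As $S$ generates the class group, $c$ is an $S$-unit times a square.
Dirichlet's unit theorem now gives $\#G_0\leq2^m$, where $m$ counts the places of $K$ that are archimedean or in $S$.
Likewise, the $S$-units of $E$ show that $\#G_f\geq2^{m'}$, where $m'$ counts the places of $E$ above those.
Since $n\geq3$, each archimedean place has at least two places above it, so $m'>m$.
\end{proof}

For $f\in\cF_k$ and $\alpha\in H_f'$, choose a fractional $\cO_E$-ideal $\fa$ such that $\alpha\fD\fa^2$ is a product of distinct primes above $S$.
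The form \eqref{eq:trace} takes values in $\cO$ on $\fa$.
Choose $b_1,\dots,b_n\in\fa$ successively, with $b_i$ of least norm $|\cdot|_\alpha$ outside the $K$-span of $b_1,\dots,b_{i-1}$, and put $\lambda_i=|b_i|_\alpha$.
Let $g=\lfloor(n-1)/2\rfloor$ and $h=n-1-g$.

\begin{lemma}\label{lem:minima}
We have $\lambda_i\lambda_{n+1-i}\asymp1$ for $i\leq n$ and $\lambda_i\leq\lambda_{i+1}\leq nk\lambda_i$ for $i<n$.
Moreover, $k\lambda_g\lambda_h\gg1$.
\end{lemma}
\begin{proof}
In $E\otimes_\Q\mathbb R$, the covolume of $\fa$ divided by the volume of the unit ball of $|\cdot|_\alpha$ is $\asymp\cN(\alpha\fD\fa^2)^{1/2}\ll1$.
Further, $\lambda_i$ is at most the $((i-1)d+1)$st successive minimum of $\fa$ as a $\Z$-lattice.
Minkowski's second theorem therefore gives $\prod_i\lambda_i\ll1$.
Subspaces of dimensions $i$ and $n+1-i$ cannot be orthogonal, so $\langle b_r,b_s\rangle_\alpha$ is a nonzero algebraic integer for some $r\leq i$ and $s\leq n+1-i$.
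Hence $\lambda_i\lambda_{n+1-i}\geq1/n$ by \eqref{eq:norm}, and the first claim follows.
The second holds because $\theta\fa\subseteq\fa$, while $\theta$ preserves no nonzero proper subspace by (G1).

Suppose that $k\lambda_g\lambda_h$ is below a sufficiently small constant.
Put $W=\spn(b_1,\dots,b_g)$ and $W'=\spn(b_1,\dots,b_h)$.
For $i\leq g$ and $j\leq h$, the algebraic integers $\langle b_i,b_j\rangle_\alpha$ and $\langle\theta b_i,b_j\rangle_\alpha$ vanish by \eqref{eq:norm}.
Thus $W+\theta W$ lies in $W'^\perp$, which has dimension $g+1$.
Consider $W_j=\{w:w,\theta w,\dots,\theta^jw\in W\}$.
This is the kernel of the map $W_{j-1}\to(W+\theta W)/W$ given by multiplication by $\theta^j$, so $\dim W_j\geq g-j$.
Take a nonzero $\beta\in W_{g-1}$.
Then
\[
 W=\beta\spn(1,\dots,\theta^{g-1}),\qquad W'^\perp=\beta\spn(1,\dots,\theta^g).
\]
If $n$ is odd, then $W'=W$.
If $n$ is even, then $\lambda_h^2\leq nk\lambda_g\lambda_h$ is small, so $W'$ is totally isotropic and $W'=W'^\perp$.
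In both cases $W'=\beta\spn(1,\dots,\theta^{h-1})$.
Consequently $\Tr_{E/K}(\alpha\beta^2\theta^j)=0$ for $0\leq j\leq g+h-1=n-2$.
By Euler's formula, the orthogonal complement of $1,\dots,\theta^{n-2}$ under the trace form is $K\cdot f'(\theta)^{-1}$.
Hence $\alpha$ is distinguished, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
As $k\to\infty$, we have $\sum_{f\in\cF_k}\#H_f'=o(k^{dN})$.
\end{lemma}
\begin{proof}
Fix powers of two $\mu_1\leq\dots\leq\mu_n$ and consider the pairs $(f,\alpha)$ with $\mu_i\leq\lambda_i<2\mu_i$ for all $i$.
We may assume that there is one, so that the $\mu_i$ satisfy the bounds of Lemma \ref{lem:minima} up to constants.
Each pair has $\gg\prod_{i<j}(\mu_j/\mu_i)^d$ associated $K$-bases of the form
\[
 b_j'=b_j+\sum_{i<j}c_{ij}b_i\quad\text{with}\quad c_{ij}\in\cO,\quad\|c_{ij}\|\leq\mu_j/\mu_i.
\]
These satisfy $|b_j'|_\alpha\ll\mu_j$.
Each basis gives symmetric matrices over $\cO$ with entries
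\[
 A_{ij}=\langle b_i',b_j'\rangle_\alpha,\qquad B_{ij}=\langle b_i',\theta b_j'\rangle_\alpha,
\]
where $\|A_{ij}\|\ll\mu_i\mu_j$ and $\|B_{ij}\|\ll k\mu_i\mu_j$.
The matrix of $\theta$ in this basis is $A^{-1}B$, so $(A,B)$ determines $f$.
Two bases with the same $(A,B)$ differ by an isometry that commutes with $\theta$, which is multiplication by an element of $E^\times$.
Thus $(A,B)$ also determines $\alpha$, and it determines the basis up to a common sign.
The number of pairs $(f,\alpha)$ is therefore $O(\Phi^d)$, where
\[
 \Phi=\prod_{i<j}\frac{\mu_i}{\mu_j}\ \prod_{i\leq j}\max(1,\mu_i\mu_j)\ \prod_{i\leq j}\max(1,k\mu_i\mu_j).
\]

Lemma \ref{lem:minima} gives $1/\mu_j\asymp\mu_{n+1-j}$ and $\prod_{i\leq j}\mu_i\mu_j\asymp1$, as well as $k\mu_i\mu_j\gg1$ whenever $i+j\geq n$.
Using $\max(1,x)=x\max(1,1/x)$, the three products in $\Phi$ are therefore comparable to
\[
 \prod_{i+j\leq n}\mu_i\mu_j,\qquad
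 \prod_{\substack{i\leq j\\ i+j\leq n}}\frac1{\mu_i\mu_j},\qquad
 k^N\prod_{\substack{i\leq j\\ i+j<n}}\max\Bigl(1,\frac1{k\mu_i\mu_j}\Bigr),
\]
where the first runs over ordered pairs.
The first two multiply to $\prod_{i\leq j,\,i+j<n}\mu_i\mu_{j+1}$, so
\[
 \Phi\asymp k^N\prod_{\substack{i\leq j\\ i+j<n}}w_{ij},\qquad
 w_{ij}=\max\Bigl(\mu_i\mu_{j+1},\frac{\mu_{j+1}}{k\mu_j}\Bigr)\ll1 .
\]
We now use that $k\mu_g\mu_h\gg1$.
If $n$ is odd, then $\mu_{g+1}\asymp1$ and $\mu_g\gg k^{-1/2}$, so $w_{1,g}\ll\max(\mu_1,k^{-1/2})$.
If $n$ is even, then $h=g+1$ and $\mu_{h+1}\asymp1/\mu_h$.
Hence $w_{1,g}\ll\mu_h^2$ and $w_{1,h}\asymp\max(\mu_1/\mu_h,1/(k\mu_h^2))$, so $w_{1,g}w_{1,h}\ll\max(\mu_1,k^{-1})$.
In both cases,
\begin{equation}\label{eq:cusp}
 \Phi\ll k^N\max(\mu_1,k^{-1/2}).
\end{equation}

Fix $\varepsilon\in(0,1/2)$.
If $\mu_1=2^{-s}\leq\varepsilon$, then Lemma \ref{lem:minima} shows that $s\ll\log k$ and leaves $O(s^n)$ choices for the other $\mu_i$.
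By \eqref{eq:cusp}, the pairs with $\mu_1\leq\varepsilon$ number $O((\varepsilon^{1/2}+k^{-1/3})k^{dN})$.

For the remaining pairs, use the matrices $(A,B)$ of the basis $b_1,\dots,b_n$ itself.
Then $A$ lies in a finite set and $B\in\cB_{Ck}$, where the set and $C$ depend on $\varepsilon$ but not on $k$.
As $f\in\cF_k$, there is a prime with $\cN(\fp)>k^{d/2}$ and $e_\fp(f)>0$.
For large $k$ it does not divide $\det A$.
The $b_i$ then span a self-dual sublattice of the integral lattice $\fa\otimes_\cO\cO_\fp$, so they form a basis of the latter.
Because $e_\fp(f)>0$, the elements $1,\theta,\dots,\theta^{n-1}$ are linearly dependent in $\cO_E/\fp\cO_E$.
This ring acts on $\fa/\fp\fa$, so $A^{-1}B$ is degenerate modulo $\fp$.
Lemma \ref{lem:sieve} leaves $o(k^{dN})$ choices of $B$ for each $A$.
Let $\varepsilon\to0$ to conclude.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
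It suffices to find $S$ and $J$ such that all but a fraction $\eta$ of $\cB_k$ have $v_\fp(\Delta(X))\leq J$ for $\fp\in S$ and $e_\fp(f_X)=0$ for $\fp\notin S$.
Indeed, by \eqref{eq:index} and Lemma \ref{lem:local}(1), applied to $Q\cO_\fp^n$ and $\cO_\fp^n$, we can then take $\ell=\prod_{\fp\in S}\cN(\fp)^J$.
For $n\geq3$, Lemmas \ref{lem:fiber}, \ref{lem:hecke} and \ref{lem:count} show that only $o(k^{dN})$ good matrices have $f_X\in\cF_k$, and Lemma \ref{lem:good} finishes the argument.

For $n=2$, discard the density zero set where $\Delta=(x_{11}-x_{22})^2+4x_{12}^2$ vanishes.
If $\fp\nmid2$ and $\fp^2\mid\Delta$, then $\cN(\fp)\ll k^d$.
Moreover, either $\fp$ divides both $x_{11}-x_{22}$ and $x_{12}$, or the other entries confine $x_{11}$ to at most two classes modulo $\fp^2$.
By \eqref{eq:packing}, this happens for a fraction $O(\cN(\fp)^{-2}+k^{-d})$ of $\cB_k$.
There are $o(k^d)$ primes of norm $O(k^d)$, so the sum over $\fp\notin S$ is below $\eta/2$ for large $S$ and $k$.
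Now take $J$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Almost surely $\Delta(X_\fp)\neq0$ for every $\fp$.
By \eqref{eq:localdensity} and the Borel--Cantelli lemma, also $v_\fp(\Delta(X_\fp))\leq1$ for all but finitely many $\fp$.
Lemma \ref{lem:local}(1) then shows that all levels in $\cQ(\widehat X)$ divide a single integer $\ell$.
Only finitely many lattices lie between $\ell\cO^n$ and $\ell^{-1}\cO^n$, so $\cQ(\widehat X)$ is finite.

For fixed $\ell$, let $\cQ_\ell\subseteq\cQ$ consist of the cosets with level dividing $\ell$.
This set depends only on the matrix modulo $\ell^2$, so $\cQ_\ell(X_k)$ converges to $\cQ_\ell(\widehat X)$ in total variation.
The law of $X_k$ is at most a constant times the uniform law on $\cB_{Ck}$.
Hence Proposition \ref{prop:tight} and the previous paragraph let us choose $\ell$ such that both $\limsup_k\bbP(\cQ(X_k)\neq\cQ_\ell(X_k))$ and $\bbP(\cQ(\widehat X)\neq\cQ_\ell(\widehat X))$ are arbitrarily small.
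This proves the convergence, and so $\pi_n(K)=\bbP(\#\cQ(\widehat X)>1)$.

A nontrivial element of $\cQ(\widehat X)$ is non-integral at some prime.
Independence of the $X_\fp$ thus gives the first inequality in \eqref{eq:euler}.
By Lemma \ref{lem:local}(1), $\rho_n(\fp)\geq\bbP(v_\fp(\Delta(X_\fp))\leq1)$.
This is positive and equal to $1-O(\cN(\fp)^{-2})$ by Lemma \ref{lem:disc}, which gives the second inequality.

Finally, suppose that $Q_\fp^\T X_\fp Q_\fp$ is integral for some non-integral $Q_\fp\in\bbO_n(K_\fp)$.
Let $L$ be the lattice with completion $Q_\fp\cO_\fp^n$ at $\fp$ and the standard completion elsewhere.
If the class number is one, then $L=Q\cO^n$ for some $Q\in\bbO_n(K)$, and $[Q]$ is a nontrivial element of $\cQ(\widehat X)$.
This proves equality.
\end{proof}

\section{Proofs for the applications to rational cospectrality}\label{sec:applications}
From now on $K=\Q$, and we denote bilinear forms by $x\cdot y$.
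A vector in a $\Z_p$-lattice is \emph{primitive} if it is nonzero modulo $p$.
As in \cite{vw}, we use that the form $x\cdot X_py$ has a Haar-distributed Gram matrix in every basis of $\Z_p^n$.

\subsection{Proof of Theorem \ref{thm:small}}
\begin{lemma}\label{lem:neighbor}
Let $p$ be odd, $n\in\{2,3\}$, and $X\in\Z_p^{n\times n}$ symmetric.
Then $Q^\T XQ$ is integral for some non-integral $Q\in\bbO_n(\Q_p)$ if and only if there is a primitive $v\in\Z_p^n$ with $v\cdot v=0$ such that
\begin{equation}\label{eq:neighbor}
 v\cdot Xv\equiv0\bmod p^2\quad\text{and}\quad y\cdot Xv\equiv0\bmod p\ \text{ for all }y\in\Z_p^n\cap v^\perp .
\end{equation}
\end{lemma}
\begin{proof}
Given $v$, choose $w\in\Z_p^n$ with $w\cdot w=0$ and $v\cdot w=1$.
Let $Q$ send $v$ to $v/p$ and $w$ to $pw$, and fix their orthogonal complement.
Then \eqref{eq:neighbor} says that $x\cdot Xy$ is integral on $Q\Z_p^n$.

Conversely, put $L=Q\Z_p^n$.
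The reduction of $pL\cap\Z_p^n$ modulo $p$ is nonzero, $X$-stable and totally isotropic.
It is a line because $n\leq3$.
A primitive $x\in pL\cap\Z_p^n$ is thus an eigenvector modulo $p$, and $x\cdot x\equiv x\cdot Xx\equiv0\bmod p^2$.
Hensel's lemma gives $v\equiv x\bmod p^2$ with $v\cdot v=0$, and this $v$ satisfies \eqref{eq:neighbor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The class number is one, so it suffices to compute $\rho_n(p)$.
For $n\leq3$ no primitive vector in $\Z_2^n$ has $x\cdot x\equiv0\bmod4$.
Hence $\bbO_n(\Q_2)=\bbO_n(\Z_2)$ and $\rho_n(2)=1$.

Let $n=2$.
If $p\equiv3\bmod4$, there are no isotropic lines and $\rho_2(p)=1$.
If $p\equiv1\bmod4$, there are two, spanned by a basis $v,w$ of $\Z_p^2$.
Condition \eqref{eq:neighbor} then reads $p^2\mid v\cdot X_pv$ or $p^2\mid w\cdot X_pw$.
These events are independent, so $\rho_2(p)=(1-p^{-2})^2$.

Let $n=3$ and $p$ odd.
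In a suitable basis the quadratic form is a unit times $x_2^2-x_1x_3$.
The primitive isotropic vectors are then the unit multiples of $v=(s^2,st,t^2)$ with $(s,t)$ primitive, and $\Z_p^3\cap v^\perp$ is spanned by $\partial_sv$ and $\partial_tv$.
The binary quartic $F(s,t)=v\cdot X_pv$ has independent Haar coefficients.
Condition \eqref{eq:neighbor} says that $(s:t)$ is a multiple root of $F$ modulo $p$ and that $p^2\mid F(s,t)$.
This depends only on the image of $(s:t)$ among the $p+1$ points of the projective line over $\F_p$.

Multiple roots at $j$ given points impose $\min(2j,5)$ independent linear conditions on $F\bmod p$.
Given these, vanishing modulo $p^2$ imposes $\min(j,5)$ independent conditions on the next $p$-adic digits.
(For $j>5$ the conditions are consistent, since then $F\equiv0\bmod p$.)
By inclusion--exclusion,
\[
 \rho_3(p)=\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}p^{-\min(2j,5)-\min(j,5)}.
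\]
The stated factor follows from $\sum_{j\geq5}(-1)^j\binom{p+1}j=-\binom p4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}
All implied constants in this subsection are absolute.
We take a union bound over single columns rather than over orthogonal matrices.
Call a $p$-adic vector $u$ \emph{$X$-integral} if $u\cdot X^ju\in\Z_p$ for all $j\geq0$.
If $Q^\T XQ$ is integral, then every column of $Q$ is $X$-integral.
The point of the next estimate is that its constant does not depend on the dimension.

\begin{lemma}\label{lem:krylov}
Let $\Lambda$ be a $\Z_p$-lattice of rank $n$ that is self-dual for some symmetric bilinear form, and let $X$ be a Haar-distributed self-adjoint endomorphism of $\Lambda$.
For every primitive $x\in\Lambda$ and integer $a\geq1$,
\[
 \bbP\bigl(p^{-a}x\text{ is $X$-integral}\bigr)\leq c_p\,p^{-an},
\]
where $c_2=16$ and $c_p=(p^2-1)/(p^2-3)$ for odd $p$.
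\end{lemma}
\begin{proof}
For a Haar vector $z$ in an arbitrary self-dual lattice, let $\gamma_b$ be the probability that $z$ is primitive and $z\cdot z\equiv0\bmod p^{2b}$.
We first show that
\begin{equation}\label{eq:gamma}
 \sum_{b\geq1}\gamma_b\leq1-1/c_p .
\end{equation}
In rank zero the sum vanishes, so assume that the rank is positive.
For odd $p$, we have $\bbP(p\mid z\cdot z)\leq2/p$, and Hensel's lemma gives $\gamma_b\leq2p^{-2b}$.
These bounds sum to $2/(p^2-1)=1-1/c_p$.

Let $p=2$.
If the lattice is odd, then $z\cdot z\bmod2$ is a nonzero linear form, so $\gamma_1\leq1/2$.
If it is even, of rank $2r$, then $z\cdot z/2\bmod2$ is a nondegenerate quadratic form over $\F_2$ and has at most $2^{2r-1}+2^{r-1}-1$ nonzero zeros.
In both cases $\gamma_1\leq9/16$.
For primitive $z_0$ and $z=z_0+4w$, we have $z\cdot z=z_0\cdot z_0+8(z_0\cdot w+2w\cdot w)$.
The bracket is Haar in $\Z_2$ when $w$ is Haar, as one sees by varying $w$ along a direction $y$ with $z_0\cdot y=1$.
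Hence $\gamma_b\leq2^{3-2b}\gamma_1$ for $b\geq2$, and the sum in \eqref{eq:gamma} is at most $\frac53\cdot\frac9{16}=\frac{15}{16}$.

We now use induction on $n$.
We may assume that $p^{2a}\mid x\cdot x$, as the probability is zero otherwise; in particular $n\geq2$.
Choose $y\in\Lambda$ with $x\cdot y=1$.
Then $x,y$ span a self-dual plane, which splits off with an orthogonal complement $\Lambda'$ of rank $n-2$.
Let $z$ be the projection of $Xx$ to $\Lambda'$, and let $X'$ be the compression of $X$ to $\Lambda'$.
The variables $x\cdot Xx$, $z$ and $X'$ are independent and Haar-distributed.

Suppose that $u=p^{-a}x$ is $X$-integral.
Then $p^{2a}\mid x\cdot Xx$, and the form is integral on the $X$-stable lattice $M=\Z_p[X]u+p^a\Lambda$.
The vectors $u,p^ay\in M$ span a self-dual plane, which splits off with a complement $M'\subseteq\Lambda'\otimes\Q_p$.
As $M'$ is the projection of $M$, it is $X'$-stable and contains $p^{-a}z$.
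Thus $p^{-a}z$ is $X'$-integral.

Either $z\in p^a\Lambda'$, or $z=p^{a-b}z'$ with $1\leq b\leq a$, $z'$ primitive and $p^{2b}\mid z'\cdot z'$.
By the induction hypothesis and \eqref{eq:gamma} for $\Lambda'$, the probability in question is at most
\[
 p^{-2a}\Bigl(p^{-a(n-2)}+\sum_{b=1}^ap^{-(a-b)(n-2)}\gamma_b\,c_p\,p^{-b(n-2)}\Bigr)
 \leq p^{-an}\bigl(1+(c_p-1)\bigr).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:three}
The probability that $\cQ(\widehat X)$ has an element of level at least $3$ is $O(n^93^{-n})$.
\end{proposition}
\begin{proof}
Such an element has a column $x/\ell$ with exact denominator $\ell\geq3$, where $x\in\Z^n$ and $x\cdot x=\ell^2$.
Apply Lemma \ref{lem:krylov} independently at the primes dividing $\ell$.
As $\prod_pc_p<\infty$, the probability is $\ll\sum_{\ell\geq3}r_n(\ell^2)\ell^{-n}$, where $r_n(m)$ counts the representations of $m$ as a sum of $n$ squares.

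Each $x$ is a sum of $\ell^2$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$, so $r_n(\ell^2)\leq(2n+1)^{\ell^2}$.
The terms with $3\leq\ell\leq6$ therefore contribute $O(n^93^{-n})$.

For $\ell\geq7$, put $m=n-2$.
The unit ball in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$.
Placing a unit cube around each integer point shows that there are at most $(2\pi e/m)^{m/2}(\ell+\sqrt m/2)^m$ choices for the first $m$ coordinates of $x$.
The divisor bound leaves $O(\ell^{1/2})$ choices for the last two.
Hence
\[
 r_n(\ell^2)\ell^{-n}\ll\ell^{-3/2}\Bigl(\sqrt{2\pi e/m}+\sqrt{\pi e/2}\,/\ell\Bigr)^m .
\]
Since $\sqrt{\pi e/2}/7<0.3$, the sum over $\ell\geq7$ is $O(3^{-n})$.
\end{proof}

\begin{proposition}\label{prop:two}
The probability that $\cQ(\widehat X)$ has an element of level $2$ is $\binom n42^{-n}+O(n^{16}4^{-n})$.
\end{proposition}
\begin{proof}
Let $Q$ have level $2$ and let $r\geq1$ be the rank of $2Q$ modulo $2$.
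Since $4(2Q)^{-1}=2Q^\T$, the Smith form of $2Q$ consists of $r$ ones, $n-2r$ twos and $r$ fours.
By \eqref{eq:vw},
\begin{equation}\label{eq:leveltwo}
 \bbP\bigl([Q]\in\cQ(\widehat X)\bigr)=2^{-r(n-r+1)} .
\end{equation}
Put $L=Q\Z^n$ and choose columns $u_1,\dots,u_r$ that generate $L+\Z^n$ modulo $\Z^n$.
They determine $L$, because $L\cap\Z^n=(L+\Z^n)^\#$ and $L=(L\cap\Z^n)+\sum_i\Z u_i$.
Each $u_i$ has four entries $\pm1/2$ and is zero elsewhere, which leaves at most $n^{4r}$ cosets.
The ranks $r\geq2$ thus contribute at most
\[
 \sum_{2\leq r\leq n/2}n^{4r}2^{-r(n-r+1)}\ll n^84^{-n}+n^{12}8^{-n}+\sum_{r\geq4}\bigl(n^42^{-n/2}\bigr)^r\ll n^{16}4^{-n}
\]
for large $n$.

Let $r=1$, let $T$ be the support of $u=u_1$, and let $1_T$ be its indicator vector.
Then $L=\Z u+\{z\in\Z^n:z\cdot1_T\text{ is even}\}$.
Every set $T$ of size four occurs, as one sees by placing one half times a Hadamard matrix on these coordinates.
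The coset lies in $\cQ(\widehat X)$ if and only if $x\cdot X_2y$ is $2$-adically integral on $L$.
Since $2u\equiv1_T\bmod2$, this is the event
\[
 \mathcal E_T=\bigl\{X_21_T\equiv0\text{ or }1_T\bmod2,\quad 1_T\cdot X_21_T\equiv0\bmod4\bigr\}.
\]
It depends on $T$ but not on the signs of $u$, and $\bbP(\mathcal E_T)=2^{-n}$ by \eqref{eq:leveltwo}.
For $T\neq T'$, the vectors $1_T$ and $1_{T'}$ extend to a basis modulo $2$.
Prescribing their images under $X_2$ fixes $2n-1$ independent entries of the Gram matrix in that basis, so $\bbP(\mathcal E_T\cap\mathcal E_{T'})\leq4\cdot2^{-(2n-1)}$.
The Bonferroni inequalities now give $\bbP(\bigcup_T\mathcal E_T)=\binom n42^{-n}+O(n^84^{-n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By Theorem \ref{thm:main}, $\pi_n$ is the probability that $\cQ(\widehat X)$ has an element of level at least $2$.
Combine Propositions \ref{prop:three} and \ref{prop:two}.
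\end{proof}

\end{document}
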